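# Random three-dimensional assignment problems in the plane: a limit theorem and the suboptimality of two-phase heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three sets of $n$ points are drawn independently and uniformly from the unit square, and must be partitioned into $n$ triangles with one vertex in each set. A triangle costs its Euclidean perimeter (problem $T\Delta$) or the length of its two shortest sides (problem $S\Delta$). We prove that the optimal value, divided by $\sqrt{n\log n}$, converges in probability to a positive constant, which we characterize by a martingale optimization problem. We give a polynomial algorithm whose relative error on these instances tends to zero. Both results extend to any fixed number of sets and to a broad class of costs homogeneous of degree one. We then show that the heuristics of Crama and Spieksma are not asymptotically optimal on these instances. With probability tending to one, their cost lies between $1+\delta$ and $(2+\sqrt3)/3$ times the optimum, for a non-explicit constant $\delta>0$. The proof uses the equality case of Borell's noise stability inequality.

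**Keywords:** Three-dimensional assignment; probabilistic analysis; heuristics; random matching; noise stability

## 1. Introduction

An instance of the *axial $k$-dimensional assignment problem* consists of $k$ sets $I_1,\dots,I_k$ of $n$ points, and a cost $c(x)$ for each tuple $x\in I_1\times\dots\times I_k$. An *assignment* is a set $A$ of $n$ tuples covering all the points. We write $c(A)$ for its total cost and OPT for the least such cost. In this paper $k\ge2$ is fixed and the points lie in $Q=[0,1]^2$. The two costs of main interest are

$$t(x)=\sum_{a<b}|x_a-x_b|,\qquad s(x)=\min_a\sum_b|x_a-x_b| .$$

For $k=3$ they define the Euclidean cases of the problems $T\Delta$ and $S\Delta$ of Crama and Spieksma (1992). Problem $T\Delta$ is NP-hard even in the plane (Spieksma and Woeginger, 1996).

Let $d_{ab}(x)=|x_a-x_b|$, written $d$ when $k=2$. Let $M_{ab}$ be the length of a shortest perfect matching between $I_a$ and $I_b$. For $k=3$, the two-phase heuristic $H_{ab}$ computes such a matching, and then assigns the third set optimally to the matched pairs. Crama and Spieksma proved that $H$, the best of the three heuristics $H_{ab}$, has worst-case ratio $4/3$. Bandelt, Crama and Spieksma (1994) analysed similar heuristics for larger $k$.

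A *random instance* is one whose $kn$ points are independent and uniform in $Q$. These are the instances of Type I of Crama and Spieksma. In their tables, $H$ comes within 2.3% of a Lagrangean lower bound on such instances, and they suggested that most heuristics should find them easy for large $n$. This raises three questions. What is the optimal value? Can it be attained asymptotically in polynomial time? Does $H$ attain it?

For two sets, Ajtai, Komlós and Tusnády (1984) showed that the optimal value has order $\sqrt{n\log n}$. Ambrosio, Stra and Trevisan (2019) found the limiting constant for squared distances, as predicted by Caracciolo et al. (2014). For distances, the limit was established only recently: by Armegioiu et al. (2026) on the torus, and by Huang et al. (2026) for one sample against the uniform measure on the square. We claim no novelty for the existence of the limit when $k=2$. For $k\ge3$, Frieze and Sorkin (2015) and Frieze, Pegden and Tkocz (2019) studied models with independent weights. We know of no earlier limit theorem for the planar problems considered here. They present three further difficulties: the linear relaxation is not integral, its dual constraint is no longer just a Lipschitz condition, and costs such as $s$ are not convex.

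Call $c:(\mathbb R^2)^k\to\mathbb R$ *admissible* if it is Lipschitz, is unchanged by a common translation of the points, satisfies $c(\lambda x)=|\lambda|c(x)$ for real $\lambda$, and is positive unless all the points coincide. Such a cost lies between two positive multiples of the diameter of $x$. Examples are $t$, $s$, and the length of a shortest spanning tree or tour, in any norm.

In Section 2 we round the linear relaxation, for any admissible cost. In Section 3 we define a constant $\kappa(c)>0$. In Section 4 we prove that random instances satisfy

$$\mathrm{OPT}=(\kappa(c)+o(1))\,L_n,\qquad L_n=\sqrt{\frac{n\log n}{4\pi}},$$

in probability, and that the rounding algorithm is asymptotically optimal on them. Section 5 treats $T\Delta$, $S\Delta$, and the cost $t$ for all $k\ge3$. We show that an assignment of a random instance cannot be asymptotically optimal if it matches some two of the sets in an asymptotically optimal way. In particular, the third question has a negative answer.

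Throughout, $C$ denotes constants depending only on $k$ and $c$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed. A random $o(1)$ tends to zero in probability, and "whp" means with probability tending to one.

## 2. An approximation algorithm

The linear relaxation asks for nonnegative masses on the tuples, such that the tuples through each point have total mass one. Let LP be its optimal value.

**Theorem 1.** *Let $c$ be admissible and $0<\varepsilon\le1$. For every instance in $Q$, an optimal solution of the relaxation can be turned in polynomial time into an assignment of cost at most*

$$(1+C\varepsilon)\,\mathrm{LP}+C\varepsilon^{-2k}\sqrt n .$$

**Proof.** We move the points of the tuples in the fractional solution, and record the *movement*, that is, the sum of mass times distance. To *collapse* a tuple $x$ is to replace it by $(x_1,\dots,x_1)$.

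First collapse all tuples of diameter at most $n^{-1/2}$. The movement is at most $C\sqrt n$. Every other tuple has diameter in $(D/2,D]$ for some $D=2^in^{-1/2}$, $i\ge1$. Round its coordinates down to multiples of $\varepsilon D$. This movement totals at most $C\varepsilon\,\mathrm{LP}$.

For each $D$ there are at most $C\varepsilon^{-2k}D^{-2}$ distinct rounded tuples. Keep the integer part of the mass of each, and collapse the fractional part. The movement is at most $\sum_D C\varepsilon^{-2k}D^{-1}\le C\varepsilon^{-2k}\sqrt n$.

The total collapsed mass is an integer, at most $n$. Move this mass to the grid of mesh $n^{-1/2}$, and order the grid points along a serpentine path of length at most $C\sqrt n$. Cut the mass into consecutive unit pieces, and gather each piece at its first point. The pieces occupy edge-disjoint parts of the path, so the movement is again at most $C\sqrt n$.

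We now have $n$ tuples of unit mass, after a total movement $\Lambda\le C\varepsilon\,\mathrm{LP}+C\varepsilon^{-2k}\sqrt n$. For each $a$, their $a$-th points have a fractional perfect matching with $I_a$ of length at most $\Lambda$. Hence they have an integral one of length at most $\Lambda$. Compute these $k$ matchings and replace every point by its partner. Since $c$ is Lipschitz, the resulting assignment costs at most $\mathrm{LP}+C\Lambda$. □

Let *algorithm $R$* solve the relaxation and apply Theorem 1 with $\varepsilon_n=(\log n)^{-1/(4k+2)}$, for $n\ge3$. Given the costs of the tuples, it runs in polynomial time. Its solution costs at most

$$(1+C\varepsilon_n)\,\mathrm{LP}+C\varepsilon_nL_n. \tag{1}$$

## 3. A limiting problem

The fluctuations of a random point set can be sorted by wavelength and direction. In the following model, the time $\tau\in[0,1]$ stands for the wavelength $n^{-\tau/2}$, and $\theta\in[0,\pi)$ stands for the direction.

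Let $W_1,\dots,W_k$ be independent real white noises on $[0,1]\times[0,\pi)$, with the measure $d\tau\,d\theta/\pi$. Let $\mathcal F_\tau$ be generated by the noises up to time $\tau$. Put $\xi=(\cos\theta,\sin\theta)$, and let $v^\perp$ be the rotation of $v$ by a right angle. Define

$$\mathcal P=\Big\{\sum_a\int b_a\,\xi\,dW_a:\ b_a(\tau,\theta)\text{ real, predictable and square integrable}\Big\}.$$

Every planar integrand splits along $\xi$ and $\xi^\perp$. So Itô's representation theorem gives an orthogonal decomposition

$$L^2(\mathcal F_1;\mathbb R^2)=\mathbb R^2\oplus\mathcal P\oplus\{V^\perp:V\in\mathcal P\}. \tag{2}$$

The second summand will model gradients, and the third divergence-free fields.

Let $G_a=\int\xi\,dW_a$ and $G=(G_1,\dots,G_k)$. For admissible $c$, let

$$K=K_c=\{y\in(\mathbb R^2)^k:\ \langle y,x\rangle\le c(x)\text{ for all }x\}.$$

This set is compact, convex and symmetric, and its elements satisfy $\sum_a y_a=0$. Its support function is the convex envelope

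$$\bar c(x)=\inf\Big\{\sum_i c(z_i):\ \sum_i z_i=x\Big\}.$$

We define

$$\kappa(c)=\max\{\mathbb E\langle Y,G\rangle:\ Y\in\mathcal P^k,\ Y\in K\text{ almost surely}\}. \tag{3}$$

The maximum exists by weak compactness.

**Lemma 1.** $\kappa(c)=\inf\{\mathbb E\,\bar c(G+V^\perp):V\in\mathcal P^k\}$.

**Proof.** We have $\mathbb E\,\bar c(G+V^\perp)=\max_Y\mathbb E\langle Y,G+V^\perp\rangle$, where $Y$ ranges over the weakly compact convex set of $K$-valued random variables. By the minimax theorem and (2), the infimum is the maximum of $\mathbb E\langle Y,G\rangle$ over the $K$-valued $Y\in(\mathbb R^2\oplus\mathcal P)^k$. Replacing $Y(W)$ by $\frac12(Y(W)-Y(-W))$ removes the constant part, keeps the values in $K$, and preserves the objective. □

For $w\in\mathbb R^2$, let $[w]_{ab}\in(\mathbb R^2)^k$ have $w$ in position $a$, $-w$ in position $b$, and zeros elsewhere. The *$ab$-slack* of $y\in K$ is the largest $\rho$ such that $y+[w]_{ab}\in K$ whenever $|w|\le\rho$. It is a bounded, upper semicontinuous function of $y$.

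**Lemma 2.** *If $Y$ is optimal in (3), then its $ab$-slack is almost surely zero.*

**Proof.** Let $\rho$ be the slack of $Y$, and let $0<\sigma<1$. Let $Y'$ and $\rho'$ be the conditional expectations of $Y$ and $\rho$ given $\mathcal F_{1-\sigma}$. By convexity, almost surely $Y'+\rho'[w]_{ab}\in K$ for all $|w|\le1$.

Run the planar Brownian motion $\sigma^{-1/2}\int_{1-\sigma}^{\tau}\xi\,dW_a$ until it hits the unit circle or $\tau=1$, and call its final position $U$. Then $U$ is centred, and independent of $\mathcal F_{1-\sigma}$ and $W_b$. By scaling, $\mathbb E\,U\cdot G_a=c_0\sqrt\sigma$ with an absolute constant $c_0>0$.

The vector $Y'+\rho'[U]_{ab}$ is feasible in (3). Since $Y-Y'$ is orthogonal to $\mathbb E[G\mid\mathcal F_{1-\sigma}]$, the value of this vector is at least

$$\kappa(c)-\sqrt{k\sigma}\,\|Y-Y'\|_2+c_0\sqrt\sigma\,\mathbb E\rho .$$

As $\sigma\to0$ we have $\|Y-Y'\|_2\to0$. Hence $\mathbb E\rho=0$. □

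The feasible vector $Y=0$ has positive slack. Therefore $\kappa(c)>0$.

We shall need a convenient dense subset of $\mathcal P^k$. A *basic vector* is a Gaussian vector

$$\int_{J\times[0,\pi)}q(\theta)\,\xi\,dW_a, \tag{4}$$

where $J\subset(0,1)$ is a closed interval and $q$ is a real $\pi$-periodic trigonometric polynomial. Call $V\in\mathcal P^k$ *simple* if it is a finite sum

$$V=\sum_{j=1}^m\sum_i B_{ji}\otimes G_{ji} \tag{5}$$

with the following properties:

- the $G_{ji}$ are basic vectors with interval $J_j=[\alpha_j,\beta_j]$, where $\beta_j<\alpha_{j+1}$;
- each $B_{ji}$ is a bounded Lipschitz $\mathbb R^k$-valued function of finitely many basic vectors whose intervals end strictly before $\alpha_j$.

Simple vectors are dense in $\mathcal P^k$. Indeed, the functions $q(\theta)\cos\theta$ are dense in $L^2[0,\pi)$, so the basic vectors with $J\subset(0,\alpha)$ generate $\mathcal F_\alpha$. Hence the integrands $B\,\mathbf 1_J(\tau)q(\theta)$, with $B$ as above, span a dense set of predictable processes. In a finite sum of these, the intervals can be made equal or disjoint by subdividing them and shrinking the pieces slightly.

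## 4. The optimal value of random instances

**Theorem 2.** *Let $k\ge2$ be fixed and $c$ admissible. On random instances, each of* LP, OPT *and the cost obtained by algorithm $R$, divided by $L_n$, converges in probability to $\kappa(c)$.*

By (1), it suffices to treat LP. We shall turn simple vectors into primal and dual solutions of the relaxation. Constructions that proceed scale by scale go back to Ajtai et al. (1984). The use of Poisson's equation follows Caracciolo et al. (2014) and Ambrosio et al. (2019). The latter also use Lipschitz approximation to obtain lower bounds.

Let $\mu_a$ be the uniform probability measure on $I_a$, and put

$$h_n=L_n/n,\qquad \nu_a=(\mu_a-\mathbf 1_Q\,dx)/h_n,\qquad r_\tau=n^{-\tau/2}.$$

For a signed measure $\nu$ of mass zero, let $\|\nu\|=\sup\int f\,d\nu$, over all 1-Lipschitz $f$ on the plane. For a difference of two probability measures, this is the least cost of transporting one to the other.

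Fix a smooth radial function $\chi:\mathbb R^2\to[0,1]$, equal to 1 for $|\omega|\le1$ and to 0 for $|\omega|\ge2$. Given $J=[\alpha,\beta]$ and $q$, let $\Gamma$ be the real Schwartz function with Fourier transform

$$\int\Gamma(x)e^{-i\omega\cdot x}dx=\big(\chi(r_\beta\omega)-\chi(r_\alpha\omega)\big)\,\frac{q(\arg\omega)}{|\omega|^2}.$$

The *potential* of the basic vector (4) is $u=\Gamma*\nu_a$. If $X$ is given as a function of finitely many basic vectors, let $\tilde X(x)$ be the same function of the gradients of their potentials at $x$.

For $0<\varepsilon<\frac12$, let $G_a^\varepsilon$ be the basic vector (4) with $J=[\varepsilon^2,1-\varepsilon^2]$ and $q=1$, and let $u_a$ be its potential. Note that $\|G-G^\varepsilon\|_2\le C\varepsilon$.

**Lemma 3.** *Let $u$ be the potential of a basic vector with interval $[\alpha,\beta]$.*

(a) *Whp, uniformly on the plane, $|u|=O(r_\alpha)$, $|\nabla u|=O(\sqrt{\log n})$ and $|\nabla^2u|=O(1/r_\beta)$.*

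(b) *We have $\int_{\mathbb R^2\setminus Q}|\nabla u|=o(1)$. If $X$ is a continuous function, of at most linear growth, of finitely many basic vectors, then $\int_Q\tilde X=\mathbb EX+o(1)$.*

(c) *Let $R_n=\sum_a\|\nu_a+\Delta u_a\|$. For large $n$, $\mathbb ER_n\le C\varepsilon$ and $\mathbb E\int_Q|\nabla u_a|^2\le C$.*

**Proof.** Writing the difference of cutoffs as an integral in $r$ gives

$$\Gamma(x)=\int_{r_\beta}^{r_\alpha}\gamma(x/r)\,\frac{dr}r,$$

where $\gamma$ is a Schwartz function depending only on $q$. Hence, for $N>i\ge0$,

$$|\nabla^i\Gamma(x)|=O(r_\alpha^{N-i}|x|^{-N}). \tag{6}$$

For two kernels, Plancherel's formula in polar coordinates gives

$$\frac{4\pi}{\log n}\int\nabla\Gamma\otimes\nabla\Gamma'\ \longrightarrow\ |J\cap J'|\int_0^\pi qq'\,\xi\otimes\xi\,\frac{d\theta}\pi . \tag{7}$$

Independence of the points gives

$$\mathbb E\Big(\int f\,d\nu_a\Big)^2\le\frac{4\pi}{\log n}\int_Qf^2. \tag{8}$$

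Formulas (6) and (7) also hold for intervals containing 0 or 1.

(a) By the integral formula and (7), the $L^2$ norms of $\Gamma,\nabla\Gamma,\nabla^2\Gamma$ are $O(r_\alpha)$, $O(\sqrt{\log n})$, $O(r_\beta^{-1})$. Their sup norms are $O(\log n)$, $O(r_\beta^{-1})$, $O(r_\beta^{-2})$. In each case the ratio of the second bound to the first is $O(n^{\beta/2}\log n)$, and $\beta<1$. So Bernstein's inequality gives the three estimates at any fixed point with probability $1-O(n^{-7})$.

Apply this on a grid of mesh $n^{-3}$ in $[-1,2]^2$. The derivatives of $u$ up to order three are always $O(n^2)$, so the estimates extend to that square. Outside it, use (6) with large $N$, recalling that $\alpha>0$.

(b) By (7) and (8), $\mathbb E|\nabla u(x)|^2=O(1)$ uniformly in $x$. So a strip of width $\eta$ around $Q$ contributes $O(\eta)$ to $\mathbb E\int|\nabla u|$. The region beyond the strip contributes $o(1)$ by (6). This proves the first assertion.

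Fix $x$ in the interior of $Q$. Then $\nabla u(x)$ is a sum of $n$ independent centred terms, each of size $O(1/(r_\beta L_n))=o(1)$. By (6), integrals of the kernels over $x-Q$ can be replaced by integrals over the plane, where $\int\nabla\Gamma=0$. The right side of (7) is the covariance of the corresponding basic vectors. So, by the central limit theorem, any finite family of gradients at $x$ converges in law to the corresponding family of basic vectors.

The families at two distinct interior points converge jointly to independent copies, since their covariances tend to zero by (6). For bounded $X$, it follows that the first two moments of $\int_Q\tilde X$ tend to $\mathbb EX$ and $(\mathbb EX)^2$. The case of linear growth follows by truncation, using the uniform second moment bound.

(c) The second assertion follows from (7) and (8). Let $S_r$ be the convolution with multiplier $\chi(r\omega)$. For $q=1$ we have $-\Delta u=(S_{r_\beta}-S_{r_\alpha})\nu_a$. Thus

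$$\nu_a+\Delta u_a=(\nu_a-S_{r_1}\nu_a)-\Delta u'-\Delta u''+S_1\nu_a,$$

where $u'$ and $u''$ correspond to the intervals $[1-\varepsilon^2,1]$ and $[0,\varepsilon^2]$.

The first term has norm $O(r_1/h_n)=o(1)$. Next, $\|\Delta u'\|\le\int|\nabla u'|$. The expectation of this integral is at most $C\varepsilon+o(1)$: use (7) and (8) on $[-1,2]^2$, and (6) and (8) outside. The same holds for $u''$. Finally, $\|S_1\nu_a\|\le\int|x|\,|S_1\nu_a(x)|\,dx$, which has expectation $o(1)$ by (8). □

By (b) and (c), uniformly over 1-Lipschitz $f$,

$$\Big|\int f\,d\nu_a-\int_Q\nabla f\cdot\tilde G_a^\varepsilon\Big|\le R_n+o(1). \tag{9}$$

From now on we work on the event that (a) holds for the finitely many potentials in use.

**Proof of Theorem 2: upper bound.** Let $V$ be any simple vector (5), and let $u_{ji}$ be the potential of $G_{ji}$. Put $\psi=\sum_{j,i}\tilde B_{ji}u_{ji}$.

By Lemma 3(a), $|u_{ji}|=O(r_{\alpha_j})$, while $\tilde B_{ji}$ has Lipschitz constant $O(1/r_\beta)$ for some $\beta<\alpha_j$. Therefore $\psi=o(1)$ and $\nabla\psi=\tilde V+o(1)$, uniformly. If $\zeta$ is a fixed smooth function of compact support, equal to 1 on $Q$, then $\int\nabla f\cdot(\nabla(\zeta\psi_a))^\perp=0$. With Lemma 3(b), this gives $\int_Q\nabla f\cdot\tilde V_a^\perp=o(1)$. So $X=G^\varepsilon+V^\perp$ satisfies, uniformly over 1-Lipschitz $f$,

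$$\Big|\int f\,d\nu_a-\int_Q\nabla f\cdot\tilde X_a\Big|\le R_n+o(1). \tag{10}$$

By Lemma 1, we can choose $V$ so that $\mathbb E\,\bar c(X)\le\kappa(c)+C\varepsilon$. There are then finitely many $z_i\in(\mathbb R^2)^k$ and bounded Lipschitz functions $w_i\ge0$ such that

$$\mathbb E\Big|X-\sum_iw_i(X)z_i\Big|\le\varepsilon,\qquad \mathbb E\sum_iw_i(X)c(z_i)\le\kappa(c)+C\varepsilon. \tag{11}$$

To see this, approximate $X$ in $L^1$ by a function of $X$ with finitely many values. Decompose each value as in the definition of $\bar c$, and approximate the resulting indicator weights in $L^1$ by Lipschitz functions. By homogeneity we may scale the $z_i$ up and the $w_i$ down, so that $\sum_iw_i\le1$.

Define a probability measure $\pi$ on tuples as follows. Choose $x$ uniformly in $Q$. With probability $w_i(\tilde X(x))$ take the tuple $(x+h_nz_{ia})_{a\le k}$, and with the remaining probability take $(x,\dots,x)$. By (11) and Lemma 3(b),

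$$\int c\,d\pi\le h_n(\kappa(c)+C\varepsilon+o(1)).$$

Put $p_i=\mathbf 1_Q\,w_i(\tilde X)$. The $a$-th marginal $\pi_a$ satisfies

$$\int f\,d\pi_a-\int_Qf=h_n\sum_i\int_0^1\!\!\int p_i(x-\sigma h_nz_{ia})\,\nabla f(x)\cdot z_{ia}\,dx\,d\sigma .$$

All our intervals end before 1, so $\tilde X$ has Lipschitz constant $o(1/h_n)$ by Lemma 3(a). Hence the translations change $p_i$ by $o(1)$ in $L^1$. Using (10), (11) and Lemma 3(b), we obtain

$$\|\pi_a-\mu_a\|\le h_n(\varepsilon+R_n+o(1)).$$

Now transport the $a$-th point of the random tuple optimally from $\pi_a$ to $\mu_a$, for each $a$. The resulting measure, multiplied by $n$, is feasible for the relaxation. Since $c$ is Lipschitz,

$$\mathrm{LP}/L_n\le\kappa(c)+C\varepsilon+CR_n+o(1).$$

As $\varepsilon$ is arbitrary, Lemma 3(c) and Markov's inequality give the upper bound.

**Proof of Theorem 2: lower bound.** We construct functions $\varphi_1,\dots,\varphi_k$ with $\sum_a\varphi_a\equiv0$ and

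$$\sum_a\varphi_a(x_a)\le(1+C\varepsilon)\,c(x)\quad\text{for all }x\in Q^k. \tag{12}$$

Summing (12) over a fractional solution then yields

$$(1+C\varepsilon)\,\mathrm{LP}/L_n\ge\sum_a\int\varphi_a\,d\nu_a. \tag{13}$$

Write $K(r)$ for the closed $r$-neighbourhood of $K$.

*Step 1: a martingale with small increments.* Let $Y$ be optimal in (3). Choose a simple $V$ with $\|V-Y\|_2<\varepsilon^2$. Since $\sum_aY_a=0$, we may assume that the coordinates of each $B_{ji}$ sum to zero. Choose $\eta>0$ such that $\eta\sum_i\sup|B_{ji}|\le\varepsilon$ for every $j$.

Cut each interval $J_j$ into $N$ equal pieces, keeping the coefficients. Separate the pieces by gaps so small that $\|V-Y\|_2<\varepsilon^2$ still holds. The condition on $\eta$ is unaffected. There are now $O(N)$ vectors $G_{ji}$, each with fourth moment $O(N^{-2})$. So we can fix $N$ such that

$$\sum_{j,i}\sup|B_{ji}|\ \mathbb E(|G_{ji}|-\eta)_+\le\varepsilon^3. \tag{14}$$

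The sum $V^j$ of the first $j$ groups in (5) equals $\mathbb E[V\mid\mathcal F_{\beta_j}]$. Since $\mathbb E[Y\mid\mathcal F_{\beta_j}]\in K$, Doob's inequality gives

$$\Pr\big(V^j\notin K(\varepsilon/2)\text{ for some }j\big)\le4\varepsilon^2. \tag{15}$$

*Step 2: truncation.* We use the standard Lipschitz truncation (Acerbi and Fusco, 1984). A smooth function $u$ is $C\eta$-Lipschitz on the set where the Hardy–Littlewood maximal function of $|\nabla u|$ is at most $2\eta$. The complement of this set has area at most $C\eta^{-1}\int(|\nabla u|-\eta)_+$.

Extend $u_{ji}$ from this set to a $C\eta$-Lipschitz function on the plane. Clip it at $\pm\sup|u_{ji}|$, and convolve it with a smooth probability density of radius $r_{\beta_j}/\log n$. By Lemma 3(a), the result $v_{ji}$ satisfies

$$|v_{ji}|=O(r_{\alpha_j}),\qquad|\nabla v_{ji}|\le C\eta,\qquad|\nabla^2v_{ji}|=O(r_{\beta_j}^{-1}\log n),$$

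$$\int_Q|\nabla v_{ji}-\nabla u_{ji}|\le C\int(|\nabla u_{ji}|-\eta)_++o(1).$$

Put $Z^0=0$ and $Z^j=Z^{j-1}+\sum_i\tilde B_{ji}\otimes\nabla v_{ji}$. Then $|Z^j-Z^{j-1}|\le C\varepsilon$, and $Z^j$ has Lipschitz constant $O(r_{\beta_j}^{-1}\log n)$. By (14) and Lemma 3(b),

$$\int_Q\max_j|Z^j-\tilde V^j|\le C\varepsilon^3+o(1). \tag{16}$$

*Step 3: stopping.* Take a Lipschitz function $\vartheta$ with values in $[0,1]$, equal to 1 on $K(2\varepsilon)$ and to 0 outside $K(3\varepsilon)$. Define

$$\zeta_j=\prod_{l<j}\vartheta(Z^l),\qquad\varphi^j=\zeta_j\sum_i\tilde B_{ji}v_{ji},\qquad\varphi=\sum_{j=1}^m\varphi^j .$$

The coordinates of $\varphi$ sum to zero. The factor $\zeta_j\tilde B_{ji}$ has Lipschitz constant $o(1/r_{\alpha_j})$. So, uniformly on the plane,

$$\nabla(\varphi^1+\dots+\varphi^j)=\sum_{l\le j}\zeta_l(Z^l-Z^{l-1})+o(1). \tag{17}$$

We have $1=\zeta_1\ge\zeta_2\ge\dots\ge0$. Summation by parts shows that the sum in (17) is a convex combination of vectors $Z^l$ with $\zeta_l>0$. For these, $Z^{l-1}\in K(3\varepsilon)$, and hence $Z^l\in K(C\varepsilon)$. Thus the sum lies in $K(C\varepsilon)$. Its Lipschitz constant is $O(r_{\beta_j}^{-1}\log n)$. For large $n$, it also follows that $\varphi$ is $C$-Lipschitz and each $\varphi^j$ is $C\varepsilon$-Lipschitz.

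*Step 4: proof of (12).* For $1\le j<m$, let $D_j$ be the geometric mean of $r_{\beta_j}$ and $r_{\alpha_{j+1}}$. Put $D_0=\infty$ and $D_m=0$. Let $x$ be a tuple of diameter $D>0$, and choose $j$ with $D_j<D\le D_{j-1}$. The following hold uniformly in $x$:

- On the disc of radius $D$ about $x_1$, the gradient of $\varphi^1+\dots+\varphi^{j-1}$ is within $o(1)$ of a single $y\in K(C\varepsilon)$. This follows from (17), since $D\,r_{\beta_{j-1}}^{-1}\log n=o(1)$. For $j=1$, take $y=0$.
- The function $\varphi^j$ is $C\varepsilon$-Lipschitz.
- For $l>j$, we have $|\varphi^l|=O(r_{\alpha_{j+1}})=o(D)$.

Therefore, for large $n$,

$$\sum_a\varphi_a(x_a)=\sum_a\big(\varphi_a(x_a)-\varphi_a(x_1)\big)\le\sum_ay_a\cdot(x_a-x_1)+C\varepsilon D\le c(x)+C\varepsilon D .$$

Since $D\le Cc(x)$, this proves (12).

*Step 5: the dual value.* By (15), (16) and Lemma 3(b), whp there is a subset of $Q$ of area at most $C\varepsilon^2$ outside which

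$$\tilde V^j\in K(\varepsilon)\quad\text{and}\quad|Z^j-\tilde V^j|\le\varepsilon\qquad\text{for all }j.$$

Let $\Pi$ be the nearest-point projection onto $K$. Outside the exceptional subset, all $\zeta_j$ equal 1, so $|\nabla\varphi-\Pi\tilde V|\le3\varepsilon$. Both $\nabla\varphi$ and $\Pi\tilde V$ are bounded by $C$. Hence $\|\nabla\varphi-\Pi\tilde V\|_{L^2(Q)}\le C\varepsilon$.

Since $\|\Pi V-Y\|_2\le\varepsilon^2$, Lemma 3(b) gives

$$\int_Q\langle\Pi\tilde V,\tilde G^\varepsilon\rangle=\mathbb E\langle\Pi V,G^\varepsilon\rangle+o(1)\ge\kappa(c)-C\varepsilon+o(1).$$

Combining this with (9) and (13), we get

$$(1+C\varepsilon)\,\mathrm{LP}/L_n\ge\kappa(c)-C\varepsilon\big(1+\|\tilde G^\varepsilon\|_{L^2(Q)}\big)-CR_n+o(1).$$

As $\varepsilon$ is arbitrary, Lemma 3(c) and Markov's inequality complete the proof. □

The Lagrangean bound of Frieze and Yadegar (1981), used in the experiments of Crama and Spieksma, equals LP when its multipliers are optimal, because its subproblem is an ordinary assignment problem. That bound is therefore asymptotically exact on random instances. Also, taking $V=0$ in Lemma 1 shows that the limit of $\mathrm{OPT}/\sqrt{n\log n}$ for $T\Delta$ is at most $3\sqrt2/4$.

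## 5. Performance of the two-phase heuristics

We first describe the solution of (3) for two sets. Let $W$ be a linear combination of the noises whose coefficient vector has length one. If $U\in\mathcal P$, then $\mathbb E[U\mid W]=\int b\,\xi\,dW$, with $b$ predictable for $W$ alone. This is seen by rotating the noises so that $W$ is the first one, and conditioning under the integral sign. Consequently, for $\lambda\in\mathbb R^k$,

$$\max\Big\{\mathbb E\,U\cdot\sum_a\lambda_aG_a:\ U\in\mathcal P,\ |U|\le1\Big\}=\frac{|\lambda|}{\sqrt2}\,\kappa(d). \tag{18}$$

Here we used that $K_d=\{(w,-w):|w|\le1\}$.

By Lemma 2, every optimal $(U,-U)$ for the cost $d$ has $|U|=1$ almost surely. The midpoint of two optimal solutions is optimal, so $U$ is unique. By the conditioning argument, it has the form

$$U=\Phi(W)=\int b\,\xi\,dW,\qquad W=(W_1-W_2)/\sqrt2 .$$

The function $\Phi$ is odd, since $-\Phi(-W)$ is also optimal. For $k\ge3$, put

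$$U_{ab}=\Phi\big((W_a-W_b)/\sqrt2\big)=-U_{ba}.$$

One may think of $U_{ab}$ as the local direction of the shortest matching between $I_a$ and $I_b$. The directed sides of a triangle sum to zero, so they cannot lie in an open half-plane bounded by a line through the origin. The next lemma says that the three matchings sometimes demand exactly that.

**Lemma 4.** *With positive probability, there is a vector $e$ such that $e\cdot U_{12}$, $e\cdot U_{23}$ and $e\cdot U_{31}$ are all positive.*

We use the following stable form of the inequality of Borell (1985). It is Corollary 1.9 of Mossel and Neeman (2015), in the numbering of the arXiv version, for correlation $\frac12$.

> Let $X,X'$ be standard Gaussian vectors in $\mathbb R^N$ with correlation $\frac12$. If $f:\mathbb R^N\to[0,1]$ satisfies $\mathbb Ef(X)=\frac12$ and $\mathbb Ef(X)f(X')\ge\frac13-\eta$, then $f$ is within $C_1\eta^{c_1}$, in Gaussian $L^1$ norm, of the indicator of a half-space. The positive constants $C_1,c_1$ do not depend on $N$.

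The first step of the proof is the computation by which Kalai (2002) related Condorcet's voting paradox to noise stability.

**Proof.** Suppose that the lemma is false. All but countably many unit vectors $e$ satisfy $\Pr(e\cdot U=0)=0$. Call these *generic*, and put $f_e=\operatorname{sign}(e\cdot\Phi)$.

*Step 1: each $f_e$ is the sign of a linear functional.* Almost surely, the signs of $e\cdot U_{12}$, $e\cdot U_{23}$, $e\cdot U_{31}$ are not all equal. So their three pairwise products sum to $-1$. The three underlying noises have pairwise correlation $-\frac12$, so each product has mean $-\frac13$.

As $f_e$ is odd, $\mathbb Ef_e(W)f_e(W')=\frac13$ when $W,W'$ have correlation $+\frac12$. Thus the event $\{f_e=1\}$ has probability $\frac12$, and it holds for both $W$ and $W'$ with probability $\frac13$.

Condition the indicator of this event on the first $N$ coordinates of $W$ in an orthonormal basis, and apply the quoted result. As $N\to\infty$, we find that the indicator is an $L^1$ limit of indicators of half-spaces $\{\int g_N\,dW\ge t_N\}$, with $\|g_N\|_2=1$. Necessarily $t_N\to0$. The signs of two linear functionals differ with probability equal to their angle divided by $\pi$, so $(g_N)$ is a Cauchy sequence. Its limit $g_e$ satisfies $f_e=\operatorname{sign}\int g_e\,dW$.

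*Step 2: $U$ is a function of one planar Gaussian vector.* Any three generic vectors $e$ are linearly dependent, so some pattern of the three signs $f_e$ never occurs. The three functions $g_e$ are then linearly dependent too. Hence all the $g_e$ lie in one two-dimensional space. The signs $f_e$, for a countable dense set of $e$, determine the unit vector $U$. So $U$ is a function of a pair $Z'$ of orthonormal linear functionals of $W$.

The orthogonal projection of $U$ onto the linear functionals of $W$ is

$$Z=\int\bar b\,\xi\,dW,\qquad\bar b(\tau,\theta)=\mathbb E\,b(\tau,\theta).$$

It is a linear image of $Z'$. Since $\kappa(d)>0$, the function $\bar b$ is not almost everywhere zero. Over any time interval, the matrix $\int\bar b^2\,\xi\otimes\xi$ is either zero or nonsingular, because a nonzero vector is orthogonal to $\xi$ for only one $\theta$. So $Z$ is nondegenerate, and is an invertible image of $Z'$. Thus $U=F(Z)$ for a bounded measurable $F$.

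*Step 3: this contradicts $U\in\mathcal P$.* Put $Z_\tau=\mathbb E[Z\mid\mathcal F_\tau]$ and $F_\tau(z)=\mathbb EF(z+Z-Z_\tau)$. Consider the open interval of times at which $0<\mathbb E|Z_\tau|^2<\mathbb E|Z|^2$. It carries all the mass of $\bar b^2$. On it, both $Z_\tau$ and $Z-Z_\tau$ are nondegenerate, so $F_\tau$ is smooth.

By Itô's formula, the martingale $\mathbb E[U\mid\mathcal F_\tau]=F_\tau(Z_\tau)$ has integrand $\bar b\,\nabla F_\tau(Z_\tau)\xi$ on this interval. This integrand must equal $b\,\xi$. So we can fix $\tau$ in the interval such that, for a set of $\theta$ of positive measure, $\xi$ is almost surely an eigenvector of the Jacobian matrix $\nabla F_\tau(Z_\tau)$.

Since $Z_\tau$ has full support, each matrix $\nabla F_\tau(z)$ has infinitely many eigendirections, and is therefore scalar. Then the first component of $F_\tau$ depends only on $z_1$, the second only on $z_2$, and their derivatives agree. So $F_\tau$ is affine. Being bounded, it is constant. Gaussian convolution is injective on bounded functions, so $U$ is constant. This contradicts $\mathbb EU=0$ and $|U|=1$. □

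**Theorem 3.** *Let $c=t$ with fixed $k\ge3$, or $c=s$ with $k=3$. There is a constant $g>0$ such that, whp, every assignment $A$ of a random instance satisfies, for all $a\ne b$,*

$$\big(c(A)-\mathrm{OPT}\big)+\big(d_{ab}(A)-M_{ab}\big)\ge g\sqrt{n\log n}. \tag{19}$$

**Proof.** The cost $c+d_{ab}$ is admissible. By Theorem 2, applied to $c+d_{ab}$, to $c$ and to $d$, it suffices to show that

$$\kappa(c+d_{ab})>\kappa(c)+\kappa(d). \tag{20}$$

By symmetry, the left side does not depend on the pair. Suppose that (20) fails, and let $Y$ be optimal in (3) for $c$. For every pair, $Y+[U_{ab}]_{ab}$ is feasible for $c+d_{ab}$ and has value $\kappa(c)+\kappa(d)$. It is therefore optimal. We claim that, almost surely, for all $a\neq b$ and all $w$,

$$Y+[w]_{ab}\in K_c\quad\Longrightarrow\quad w\cdot U_{ab}\le0. \tag{21}$$

Indeed, suppose that $w$ violates (21). For small $\eta>0$, write

$$Y+[U_{ab}]_{ab}=\big(Y+[\eta w]_{ab}\big)+[U_{ab}-\eta w]_{ab}.$$

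The first term is in $K_c$, and $|U_{ab}-\eta w|<1$. So the sum has positive $ab$-slack in $K_{c+d_{ab}}$. By Lemma 2, this happens with probability zero.

Fix an outcome for which $Y\in K_c$, all $U_{ab}$ are unit vectors, (21) holds, and a vector $e$ as in Lemma 4 exists.

*Case $c=t$.* The set $K_t$ consists of the sums $\sum_{a<b}[w_{ab}]_{ab}$ with $|w_{ab}|\le1$. In any such representation of $Y$, we may apply (21) to $w=U_{ab}-w_{ab}$. This gives $w_{ab}\cdot U_{ab}\ge1$, so $w_{ab}=U_{ab}$. The representation is thus unique.

However, $[e]_{12}+[e]_{23}+[e]_{31}=0$. For small $\eta>0$, the vectors $U_{12}-\eta e$, $U_{23}-\eta e$ and $U_{31}-\eta e$ lie in the unit disc. They give a second representation, a contradiction.

*Case $c=s$.* Requiring $\langle y,x\rangle\le\sum_b|x_a-x_b|$ for each centre $a$ gives

$$K_s=\{y:\ y_1+y_2+y_3=0,\ |y_a|\le1\text{ for all }a\}.$$

The numbers $e\cdot Y_a$ sum to zero. So one of the ordered pairs $ab\in\{12,23,31\}$ has $e\cdot Y_a\le0\le e\cdot Y_b$. Put $w=e+\eta(Y_b-Y_a)$, with $\eta>0$ so small that $w\cdot U_{ab}>0$.

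If $|Y_a|=1$, then $|Y_a+Y_b|\le1$ gives $Y_a\cdot Y_b\le0$, and so $w\cdot Y_a<0$. Likewise, if $|Y_b|=1$, then $w\cdot Y_b>0$. Hence $Y+[\eta'w]_{ab}\in K_s$ for small $\eta'>0$. This contradicts (21). □

Applying (19) to an optimal assignment for $c=t$, we obtain, whp,

$$\mathrm{OPT}\ge\sum_{a<b}M_{ab}+g\sqrt{n\log n}. \tag{22}$$

So for $k\ge3$ the sum of the pairwise matching bounds, unlike LP, is not asymptotically exact. Equivalently, $\kappa(t)>\binom k2\kappa(d)$.

**Theorem 4.** *For each of $T\Delta$ and $S\Delta$ there is a constant $\delta>0$ such that, whp on random instances, every heuristic $H_{ab}$ returns a solution of cost between*

$$(1+\delta)\,\mathrm{OPT}\qquad\text{and}\qquad\frac{2+\sqrt3}{3}\,\mathrm{OPT}.$$

*The same therefore holds for $H$.*

**Proof.** The assignment $A$ returned by $H_{ab}$ has $d_{ab}(A)=M_{ab}$. So the lower bound follows from Theorems 2 and 3.

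For the upper bound, consider $H_{12}$. Put mass $\frac12$ on each point of $I_1\cup I_2$, and transport it optimally to unit masses on $I_3$. The cost of this transport is

$$T=L_n\,\big\|\tfrac12\nu_1+\tfrac12\nu_2-\nu_3\big\| .$$

Adding the shipments from the two points of each matched pair gives a fractional solution of the second phase, whose linear relaxation is integral. Moreover,

$$\tfrac12t\le s\le d_{12}+\min(d_{13},d_{23}).$$

So the heuristic pays at most $M_{12}+T$ for $S\Delta$, and at most $2(M_{12}+T)$ for $T\Delta$.

Let $\lambda=(\frac12,\frac12,-1)$. By (18) and the minimax argument of Lemma 1,

$$\inf_{V\in\mathcal P^3}\mathbb E\Big|\sum_a\lambda_a(G_a+V_a^\perp)\Big|=\frac{\sqrt3}2\,\kappa(d).$$

For every simple $V$, estimate (10) gives

$$T/L_n\le\int_Q\Big|\sum_a\lambda_a\tilde X_a\Big|+2R_n+o(1).$$

Since $V$ and $\varepsilon$ are arbitrary, Lemma 3 yields $T\le(\frac{\sqrt3}2\kappa(d)+o(1))L_n$. Therefore

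$$2(M_{12}+T)\le(2+\sqrt3+o(1))\,\kappa(d)L_n .$$

Finally, $2\kappa(s)\ge\kappa(t)>3\kappa(d)$ by (22), and Theorem 2 completes the proof. □

The lower bound in Theorem 4 uses nothing about the second phase. It applies to every method that keeps a shortest matching between two of the sets, however it completes the assignment.

These results are asymptotic, and do not conflict with the good performance observed for $n=33$ and $n=66$. We have not obtained closed forms for $\kappa(t)$ and $\kappa(s)$, or a numerical value of $\delta$. We also leave open whether the ratio of the heuristic value to OPT converges.
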